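# A Near-Linear Time Approximation Scheme for Segmentation into Any Number of Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of cutting a sequence of $N$ examples into $k$ segments so that the total loss of the best model on each segment is minimal. Multiway splits of decision trees, histograms and segmented regression are special cases. Dynamic programming takes $O(kN^2)$ time, and the known approximation algorithms either have polynomial overhead in $k$ or return more than $k$ segments. Firstly, we give a deterministic $(1+\varepsilon)$-approximation with at most $k$ segments for every nonnegative loss. It evaluates $\tilde O(N/\varepsilon)$ segment costs and uses $\tilde O(N/\varepsilon^2)$ additional time, for every $k$. For entropy and the Gini index, the total time is also independent of the number of classes. Secondly, we prove that $\Omega(N/\varepsilon)$ evaluations are necessary. We also prove that, under the $(\min,+)$-convolution conjecture, exact least squares segmentation needs $(Nk)^{1-o(1)}$ time. Thirdly, we give an $\tilde O(N/\sqrt\varepsilon)$-time quantum algorithm that uses one extra segment.

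## 1 Introduction

*Segmentation* is one of the oldest fitting problems in data analysis [Fis58, Bel61]. An ordered sample is cut into at most $k$ segments, and a separate model is fitted to each of them. In decision tree learning, this is the search for the best $k$-way split of a real-valued attribute [FKS95, ER99]. The same problem defines V-optimal histograms [JKM+98], segmented regression [ADLS16] and change-point estimation with a given number of changes [AL89].

The exact algorithm takes $O(kN^2)$ time for $N$ examples. Guha, Koudas and Shim [GKS06] compute a $(1+\varepsilon)$-approximation for least squares in $O(N+k^3(\log N+\varepsilon^{-2})\log N)$ time, and Tatti [Tat19] made their scheme strongly polynomial. Rounding the costs in the dynamic program gives $\tilde O(kN/\varepsilon)$ time. None of these bounds is near-linear once $k$ is polynomially larger than $N^{1/3}$.

Near-linear time for all $k$ is known for two relaxations. The merging algorithms of [ADH+15, ADLS16, ADLS17] may return several times more than $k$ segments. The scheme of [LSX21] approximates a penalized objective and does not control the number of segments. To the best of our knowledge, it was open whether the problem itself has a near-linear time approximation for all $k$, even within a constant factor.

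We answer this question and obtain the following results.

Firstly, we give a $(1+\varepsilon)$-approximation for every model class and every nonnegative loss (Theorem 1). For least squares, entropy and the Gini index, its running time is
$$O\big(N\varepsilon^{-1}(\varepsilon^{-1}+\log N)\log k\big).$$
For least squares on integer data, we also get $O(N+k\varepsilon^{-4}\log^2N)$, which replaces the $k^3$ of [GKS06] by $k$ (Theorem 2). It follows that $k$-histograms can be learned properly in time near-linear in the sample size (Corollary 2).

Secondly, we prove two lower bounds. The number of cost evaluations in our algorithm is optimal up to a logarithmic factor (Theorem 3). Under the $(\min,+)$-convolution conjecture, an exact algorithm cannot avoid the factor $k$, even for least squares on one sequence of integers (Theorem 4).

Thirdly, we show that when one extra segment is allowed, a quantum algorithm beats the classical query lower bound (Theorem 5).

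Definitions are collected in Section 2, and Section 3 reviews the known techniques that we use. The main algorithm is in Section 4 and its applications are in Section 5. Section 6 proves the lower bounds, and Section 7 gives the quantum algorithm.

## 2 Preliminaries

The input is a sequence of items $z_1,\dots,z_N$. For $0\le s<t\le N$, the *segment* $(s,t]$ consists of the items $s+1,\dots,t$. It has a finite cost $c(s,t)\ge0$, and we put $c(s,s)=0$. We assume that the cost is *superadditive*:
$$c(s,t)\ge c(s,x)+c(x,t)\qquad\text{for } s\le x\le t.\tag{1}$$
Every cost of the form
$$c(s,t)=\inf_{\theta\in\Theta}\sum_{i=s+1}^t\ell(\theta,z_i),\qquad \ell\ge0,$$
satisfies (1), whatever the model class $\Theta$ and the loss $\ell$ are. By (1), the cost is also *monotone*: a segment costs at least as much as any segment inside it.

A *segmentation* $S$ is a partition of $(0,N]$ into segments. We write $|S|$ for their number and $c(S)$ for the sum of their costs. Let
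$$OPT_k=\min\{c(S):|S|\le k\}.$$
Given $2\le k\le N$ and $0<\varepsilon\le1$, we want $S$ with $|S|\le k$ and $c(S)\le(1+\varepsilon)OPT_k$.

Arithmetic operations and comparisons of reals take unit time, and so do logarithms in the case of entropy. The notation $\tilde O$ hides polylogarithmic factors.

Our classical algorithm reads the costs in a restricted order. A *sweep* is an adaptively chosen sequence of evaluations $c(s,t)$ in which neither $s$ nor $t$ ever decreases. A sweep has $O(N)$ distinct evaluations. It can be implemented by a sliding window that each item enters and leaves at most once. We denote the running time of a sweep by $T$ and assume $T\ge N$.

## 3 Overview of the Known Algorithms

### 3.1 Dynamic Programming

Let $D(j,t)$ be the least cost of cutting $(0,t]$ into $j$ segments. Bellman's recurrence [Bel61] is
$$D(j,t)=\min_{s<t}\{D(j-1,s)+c(s,t)\}.$$
Approximation schemes such as [GKS06] use monotonicity and rounding to try only a few values of $s$. They keep the $k$ layers of the table, and this is the source of their overhead in $k$.

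### 3.2 The Penalized Problem

The layers disappear if we minimize $c(S)+\lambda|S|$ for a penalty $\lambda\ge0$. This is the usual formulation in change-point detection, where it is accelerated by pruning [KFE12, Pap26].

If the cost has the Monge property, then $OPT_k$ is convex in $k$. A search over $\lambda$, followed by an exchange of path pieces, then solves the constrained problem [AST94]. Our costs need not have this property. For least squares on $0,0,1,0,0$ we have $OPT_1=4/5$, $OPT_2=2/3$ and $OPT_3=0$, so no penalty selects two segments.

We also search over $\lambda$ and patch two solutions together. Patching of this kind appears in [AST94] and, with a cyclic averaging argument, in budgeted matching [BBGS11]. We show that for superadditive costs it loses only one segment, which is worth $\lambda$. If $\lambda$ is small, this loss is acceptable. If $\lambda$ is large, we show that only $O(1/\varepsilon)$ layers of the table matter at each position.

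## 4 Improvement of the Classical Algorithm

In this section, $\delta=\varepsilon/4$.

### 4.1 Estimating the Optimum

For a threshold $\theta$, let $\nu_\theta(s)$ be the largest $t\in\{s,\dots,N\}$ such that $t=s$ or $c(s,t)\le\theta$. Define $\nu^<_\theta$ in the same way with a strict inequality. By monotonicity of the cost, both functions are nondecreasing in $s$. Each of them is therefore computed by one sweep with two pointers.

Call $\theta$ *feasible* if some segmentation has at most $k$ segments, each of cost at most $\theta$. Since $\nu_\theta$ is nondecreasing, this holds exactly when $k$ applications of $\nu_\theta$ lead from $0$ to $N$. Let $\Delta$ be the least feasible threshold. Then
$$\Delta\le OPT_k\le k\Delta.\tag{2}$$
Using $\Delta$ as the initial estimate is an idea of [Tat19]. We compute it by the weighted median method of [JM78].

**Lemma 1.** *The value $\Delta$ can be computed with $O(\log N)$ sweeps and $O(N\log N)$ additional time.*

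*Proof.* We keep an infeasible $\alpha$ and a feasible $\beta$, initially $-1$ and $c(0,N)$. A pair $s<t$ is *alive* if $\alpha<c(s,t)<\beta$. For fixed $s$, this means $\nu_\alpha(s)<t\le\nu^<_\beta(s)$.

The midpoint $\lceil(\nu_\alpha(s)+\nu^<_\beta(s))/2\rceil$ is nondecreasing in $s$. So one sweep evaluates the costs at the midpoints of all nonempty ranges. Weight each such cost by the length of its range, and compute the weighted median $\theta$ in linear time. At least a quarter of the alive pairs cost at most $\theta$, and at least a quarter cost at least $\theta$.

Test $\theta$ for feasibility and replace $\alpha$ or $\beta$ by it. This removes at least a quarter of the alive pairs, so none is left after $O(\log N)$ rounds. Since $\Delta$ is the cost of a segment and $\alpha<\Delta\le\beta$, we then have $\Delta=\beta$. $\Box$

If $\Delta=0$, iterating $\nu_0$ gives an optimal segmentation. From now on, $\Delta>0$.

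### 4.2 Constructing a Sparse Graph

Let $u=\delta\Delta/k$. Define integers
$$w_0=0,\qquad w_{i+1}=\lfloor(1+\delta)w_i\rfloor+1,$$
and let $L$ be the first index with $w_L\ge k^2/\delta$. Since $w_i\ge i$ and $w_{i+1}\ge(1+\delta)w_i$, we have $L=O(\varepsilon^{-1}\log k)$.

The acyclic graph $\Gamma$ has vertices $0,\dots,N$. For all $s$ and $i\le L$ with $\nu_{uw_i}(s)>s$, it has an edge of weight $w_i$ from $s$ to $\nu_{uw_i}(s)$. The graph has $O(NL)$ edges and is constructed by $L+1$ sweeps.

Unless stated otherwise, a *path* goes from $0$ to $N$. A path $P$ with $|P|$ edges and weight $w(P)$ defines a segmentation with $|P|$ segments, and
$$c(P)\le u\,w(P).\tag{3}$$
Let $W$ be the least weight of a path with at most $k$ edges.

**Lemma 2.** *Such a path exists, and $uW\le(1+2\delta)OPT_k$.*

*Proof.* Let $0=t_0<\dots<t_h=N$, with $h\le k$, be the endpoints of an optimal segmentation. Let $i_j$ be the least index with $c(t_{j-1},t_j)\le uw_{i_j}$. It exists because $uw_L\ge k\Delta\ge OPT_k$. By its minimality,
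$$uw_{i_j}\le(1+\delta)c(t_{j-1},t_j)+u.$$

Put $s_0=0$ and $s_j=\nu_{uw_{i_j}}(s_{j-1})$. The functions $\nu$ are nondecreasing, so $s_j\ge t_j$ by induction, and $s_h=N$. After deleting the steps that do not move, we have a path $P$ with at most $k$ edges and $u\,w(P)\le(1+\delta)OPT_k+ku$. Finally, $ku=\delta\Delta\le\delta\,OPT_k$ by (2). $\Box$

### 4.3 Penalty Selection Procedure

A path is *$\lambda$-optimal* if it minimizes $w(P)+\lambda|P|$. One shortest path computation finds such a path in $O(NL)$ time.

**Lemma 3.** *With $O(\log(N/\varepsilon))$ shortest path computations, we can find one of the following:*

1. *a path of weight $W$ with at most $k$ edges;*
2. *a number $\lambda\ge0$ and two $\lambda$-optimal paths $P,Q$ with $|P|\le k<|Q|$.*

*Proof.* Compute a $0$-optimal path. If it has at most $k$ edges, we have the first outcome.

Otherwise put $\lambda_1=0$ and $\lambda_2=kw_L+1$. Every $\lambda_2$-optimal path has at most $k$ edges, because $W+\lambda_2k<\lambda_2(k+1)$. Bisect the interval, keeping a $\lambda_1$-optimal path $Q$ with $|Q|>k$ and a $\lambda_2$-optimal path $P$ with $|P|\le k$. Stop when $\lambda_2-\lambda_1<N^{-2}$.

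The function $\lambda\mapsto\min_R\{w(R)+\lambda|R|\}$ is concave and piecewise linear on $\mathbb R$. Its breakpoints are fractions with denominators at most $N$, so at most one lies in $[\lambda_1,\lambda_2]$. At least one does, because the supporting lines at the two ends have different slopes $|Q|$ and $|P|$. Both paths stay optimal up to this breakpoint. Hence it equals $\lambda=(w(P)-w(Q))/(|Q|-|P|)$. $\Box$

### 4.4 Mixing Two Segmentations

The next lemma interpolates between any two segmentations at the price of one segment. In particular, $OPT_{k+1}$ is at most the value at $k$ of the lower convex envelope of $j\mapsto OPT_j$.

**Lemma 4.** *Let $P,Q$ be segmentations with $d=|Q|-|P|>0$, and let $0\le r<d$ be an integer. With two sweeps and $O(N)$ additional time, we can find a segmentation $R$ such that*
$$|R|\le|P|+r+1,\qquad c(R)\le\Big(1-\frac rd\Big)c(P)+\frac rd\,c(Q).$$

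*Proof.* We first distribute the costs among the items. For an item $i$ in a segment $(s,t]$ of $P$, put $\mu_P(i)=c(s,i)-c(s,i-1)$. One sweep computes these numbers, and their sum is $c(P)$. If $(a,b]\subseteq(s,t]$, then (1) gives
$$c(a,b)\le c(s,b)-c(s,a)=\sum_{i\in(a,b]}\mu_P(i).\tag{4}$$
Define $\mu_Q$ in the same way.

Let $\sigma_P(i)$ be $1$ if item $i$ is the first item of a segment of $P$, and $0$ otherwise. Define $\sigma_Q$ similarly, and put
$$e(x)=\sum_{i\le x}\big(\sigma_Q(i)-\sigma_P(i)\big).$$
We have $e(0)=0$ and $e(N)=d$, and $e$ changes by at most one at each step.

Put $x_0=0$ and $x_d=N$. For $0<j<d$, let $x_j$ be the last position with $e(x_j)=j$. Then $x_0<\dots<x_d$, and $e(x_j+1)=j+1$ for $0<j<d$. So each block $B_j=(x_{j-1},x_j]$ has two properties:

- its first item starts a segment of $Q$;
- the sum of $\sigma_Q-\sigma_P$ over the block is $1$.

Let $J$ be a union of $r$ cyclically consecutive blocks. Construct $R$ by cutting at the boundary of $J$, using the cuts of $Q$ inside $J$, and using the cuts of $P$ outside $J$.

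We count the first items of the segments of $R$. Inside $J$, each of them has $\sigma_Q=1$. Outside $J$, each of them has $\sigma_P=1$, except possibly the item that follows the cyclically last block of $J$. Therefore
$$|R|\le|P|+\sum_{i\in J}\big(\sigma_Q(i)-\sigma_P(i)\big)+1=|P|+r+1.$$
By (4),
$$c(R)\le\sum_{i\notin J}\mu_P(i)+\sum_{i\in J}\mu_Q(i).$$
Each block belongs to $r$ of the $d$ cyclic choices of $J$. So the average of the right-hand side is $(1-r/d)c(P)+(r/d)c(Q)$. We find the choice that minimizes it using prefix sums. $\Box$

### 4.5 The Whole Algorithm and Its Running Time

For the penalty $\lambda$ of Lemma 3, let $F(t)$ be the least value of $w(R)+\lambda|R|$ over paths $R$ from $0$ to $t$. It is $\infty$ if there is no such path.

**Algorithm 1.** Segment$(k,\varepsilon)$

1. Compute $\Delta$. If $\Delta=0$, return the segmentation given by $\nu_0$.
2. Construct $\Gamma$.
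3. Apply Lemma 3. In the first outcome, return the path. Otherwise we have $\lambda,P,Q$. Compute $F$ and put $g=F(N)-\lambda k$.
4. If $|P|=k$, put $R=P$. Otherwise obtain $R$ from Lemma 4 with $r=k-|P|-1$.
5. If $\lambda\le\delta g$, return $R$.
6. Call a pair $(t,j)$ *active* if $0\le j\le k$ and $|j-F(t)/\lambda|\le2/\delta$. For each edge of $\Gamma$ from $s$ to $t$, join $(s,j)$ to $(t,j+1)$ by an edge of the same weight whenever both pairs are active. Return the lightest path from $(0,0)$ to a pair $(N,j)$.

**Theorem 1.** *For every superadditive cost, Algorithm 1 returns a segmentation with at most $k$ segments and cost at most $(1+\varepsilon)OPT_k$. It uses $O(\log N+\varepsilon^{-1}\log k)$ sweeps and*
$$O\big(N\varepsilon^{-1}(\varepsilon^{-1}+\log N)\log k\big)$$
*additional time.*

*Proof.* By (3) and Lemma 2, any path of weight $W$ with at most $k$ edges is a correct answer. This covers the first outcome of Lemma 3. In the second outcome,
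$$0\le g\le W.\tag{5}$$
The left inequality holds because $g=w(Q)+\lambda(|Q|-k)$. The right one holds because $F(N)\le W+\lambda k$.

The segmentation of Step 4 satisfies
$$|R|\le k,\qquad c(R)\le u(g+\lambda).\tag{6}$$
To see this, note that $w(P)=g+\lambda(k-|P|)$, which proves (6) when $|P|=k$. Otherwise we use $w(P)-w(Q)=\lambda d$, where $d=|Q|-|P|$. Lemma 4 and (3) then give $c(R)\le u(w(P)-r\lambda)=u(g+\lambda)$.

*Small penalty.* If $\lambda\le\delta g$, then (5), (6) and Lemma 2 give
$$c(R)\le(1+\delta)uW\le(1+\delta)(1+2\delta)OPT_k\le(1+\varepsilon)OPT_k.$$

*Large penalty.* Suppose $\lambda>\delta g$, so that $\lambda>0$. Since $OPT_k\le c(R)$, Lemma 2 and (6) give
$$W\le(1+2\delta)(g+\lambda)\le(1+2\delta)(1+\delta)\frac\lambda\delta\le\frac{2\lambda}\delta.\tag{7}$$

Take a path of weight $W$ with at most $k$ edges, and suppose that it reaches $t$ after $j$ edges. Its prefix shows that
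$$F(t)\le W+\lambda j.$$
Its suffix, appended to an optimal path from $0$ to $t$, shows that $F(N)\le F(t)+W+\lambda(k-j)$. By (5), this implies
$$\lambda j\le F(t)+W-g\le F(t)+W.$$
Thus $|j-F(t)/\lambda|\le W/\lambda\le2/\delta$ by (7). All pairs visited by this path are active, so Step 6 finds a path of weight $W$ with at most $k$ edges.

*Running time.* Steps 1, 2 and 4 use $O(\log N+L)$ sweeps. Step 3 takes $O(NL\log(N/\varepsilon))$ time. Each vertex has $O(1/\varepsilon)$ active pairs, so Step 6 takes $O(NL/\varepsilon)$ time. These terms dominate the remaining work, and $\log(1/\varepsilon)\le1/\varepsilon$. $\Box$

**Remark 1.** If $k+1$ segments are allowed, Steps 5 and 6 are unnecessary. Lemma 4 with $r=k-|P|$ gives at most $k+1$ segments of total cost at most $ug\le(1+\varepsilon)OPT_k$.

## 5 Applications to Learning

### 5.1 Multiway Splits and Segmented Regression

Suppose that the examples are sorted by a real-valued attribute and belong to $M$ classes. If a segment has $n$ examples, $n_j$ of them from class $j$, then its entropy cost and Gini cost are
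$$n\log n-\sum_jn_j\log n_j\qquad\text{and}\qquad n-\frac1n\sum_jn_j^2.$$
These are the least log loss and the least square loss of a constant probability vector, so they satisfy (1). Examples with equal attribute values are treated as one item.

**Corollary 1.** *Let $B=N\varepsilon^{-1}(\varepsilon^{-1}+\log N)\log k$. A $(1+\varepsilon)$-approximate solution with at most $k$ segments can be found:*

1. *in $O(B)$ time for entropy or the Gini index, with any number of classes;*
2. *in $O(B)$ time for a piecewise constant fit with weighted square loss or weighted absolute loss;*
3. *in $O(d^3B)$ time for segmented linear regression with $d$ features.*

*Proof.* It is enough to bound the time $T$ of a sweep.

In the first case, rename the labels so that $M\le N$. Keep the counters $n_j$ of the window together with $\sum n_j\log n_j$ or $\sum n_j^2$. An example that enters or leaves the window changes one term, so $T=O(N)$. Updates of this kind are used in [KMS19] to remove the dependence on $M$ from the construction of C5.0 trees.

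For square loss, prefix sums give $T=O(N)$. For absolute loss, store the values of the window in a balanced search tree, with the total weight and the weighted sum of each subtree. It provides the weighted median and its loss in logarithmic time, so $T=O(N\log N)$.

For regression, prefix sums give the normal equations of any segment. Solving them gives $T=O(d^3N)$. $\Box$

### 5.2 Linear Time for Least Squares

We use the following *snapping* operation. Let $f$ be a step function, and let a function $h$ be constant on an interval $I$. Among the values that $f$ takes on $I$, choose the one nearest to $h$ and assign it to the whole of $I$. This removes the breakpoints of $f$ inside $I$. It does not increase the number of pieces of $f$, and it does not increase $|h-f|$ at any point.

**Theorem 2.** *Let $x$ be a sequence of $N$ integers of absolute value $N^{O(1)}$. A $(1+\varepsilon)$-approximate least squares fit with at most $k$ constant pieces can be found in $O(N+k\varepsilon^{-4}\log^2N)$ time.*

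*Proof.* After computing prefix sums, we evaluate any cost in $O(1)$ time. Put $\beta=\varepsilon/10$ and $m=\lceil2k+2k/\beta^2\rceil$. If $m\ge N$, apply Corollary 1 directly.

Otherwise, for $\theta>0$, iterate $\nu_\theta$ from $0$. This cuts the sequence into $b(\theta)$ blocks of cost at most $\theta$. The union of two consecutive blocks costs more than $\theta$. Among $\lfloor b(\theta)/2\rfloor$ disjoint such unions, all but at most $k-1$ lie inside segments of an optimal solution. By (1),
$$b(\theta)\le2k+2\,OPT_k/\theta.\tag{8}$$

Start with $\theta=1/4$ and double it until $b(\theta)\le m$. There are $O(\log N)$ tests. Each takes $O(m\log N)$ time if we find the blocks by binary search and stop after $m$ of them.

If the final $\theta$ is $1/4$, then all blocks have cost zero, because a nonconstant integer segment costs at least $1/2$. Otherwise $b(\theta/2)>m$, and (8) gives $\theta<2\beta^2OPT_k/k$. In both cases, each block costs at most $2\beta^2OPT_k/k$.

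Let $f$ be an optimal fit. Fewer than $k$ blocks have a breakpoint of $f$ inside. Replace $x$ by its mean on each of these blocks, and call the result $x'$. Then $\|x-x'\|_2^2\le2\beta^2OPT_k$. Snapping $f$ to $x'$ on these blocks gives a fit $f'$ whose breakpoints are block endpoints, and
$$\|x-f'\|_2\le\|x-f\|_2+2\|x-x'\|_2\le(1+3\beta)\sqrt{OPT_k}.$$

Now treat the blocks as items and apply Theorem 1 with accuracy $\beta$. (If there are at most $k$ blocks, return them.) The approximation factor is $(1+3\beta)^2(1+\beta)\le1+\varepsilon$. There are $O(k/\varepsilon^2)$ items, which gives the stated time. $\Box$

### 5.3 Proper Learning of Histograms

A *$k$-histogram* is a distribution whose density is constant on each of at most $k$ intervals that partition the domain. A learner is *proper* if it outputs a $k$-histogram. For an unknown distribution $p$, let $opt_q$ be its $\ell_q$ distance to the set of $k$-histograms.

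The near-linear time learners of [ADH+15, ADLS17] are improper. We use this case of the main theorem of [ADLS17]: from $O(k/\alpha^2)$ samples, in $\tilde O(k/\alpha^2)$ time, one can compute a step function $h$ with $O(k)$ pieces such that $\|p-h\|_1\le4\,opt_1+\alpha$ with probability at least $9/10$.

**Corollary 2.** *Let $p$ be a distribution on $\{1,\dots,n\}$. There are proper learners whose output $f$ satisfies, with probability at least $9/10$:*

1. *$\|p-f\|_2\le(1+\varepsilon)opt_2+3\alpha$, using $O(\alpha^{-2})$ samples and $\tilde O(\alpha^{-2}\varepsilon^{-2})$ time;*
2. *$\|p-f\|_1\le28\,opt_1+6\alpha$, using $O(k/\alpha^2)$ samples and $\tilde O(k/\alpha^2)$ time.*

*Proof.* By snapping, the best $k$-piece approximation of a step function $h$ may be assumed to use only the breakpoints of $h$. So Corollary 1 applies with the pieces of $h$ as weighted items.

For the first claim, let $h$ be the empirical distribution of $m=\lceil10/\alpha^2\rceil$ samples. It has at most $2m+1$ pieces. Since $\mathbb E\|p-h\|_2^2\le1/m$, we have $\|p-h\|_2\le\alpha$ with probability at least $9/10$. The fit $f$ satisfies $\|h-f\|_2\le(1+\varepsilon)(opt_2+\alpha)$, and the triangle inequality gives the claim. The function $f$ is a distribution because it averages $h$ over intervals.

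For the second claim, take $h$ from [ADLS17] and replace its negative values by zero. With $\varepsilon=1$, we get a nonnegative $k$-piece function $f_0$ with $\|h-f_0\|_1\le2(\|p-h\|_1+opt_1)$. Hence $\|p-f_0\|_1\le14\,opt_1+3\alpha$. Normalizing $f_0$, or replacing it by the uniform distribution if it is zero, at most doubles the error. $\Box$

## 6 Lower Bounds

### 6.1 The Number of Cost Evaluations

Algorithm 1 evaluates $O(N\varepsilon^{-1}\log N)$ costs. Only the logarithm can be removed, even if the costs may be read in any order.

**Theorem 3.** *Let $m\ge10$ and $G\ge1$ be integers, and let $\varepsilon=1/(8m)$, $N=5mG$ and $k=3G$. Suppose that a randomized algorithm finds a $(1+\varepsilon)$-approximation with probability at least $2/3$ for every superadditive cost. Then it makes $\Omega(N/\varepsilon)$ evaluations in the worst case. If $G\ge4m$, this holds even when it may return $k+1$ segments.*

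*Proof.* Divide the sequence into $G$ regions of length $5m$. The *candidates* of a region are the $m^2$ segments $(s,t]$ with $m<s\le2m$ and $3m<t\le4m$, where positions are counted from the start of the region. In each region, mark one candidate independently and uniformly.

Put $\varphi(l)=\max(0,l-m)$. A segment of length $l$ costs $\varphi(l)-1$ if it is marked and $\varphi(l)$ otherwise. The function $\varphi$ is superadditive. Moreover, $\varphi(a+b)-1\ge\varphi(a)+\varphi(b)$ whenever $a,b\ge1$ and $a+b>m$. Marked segments are longer than $m$, so the cost is nonnegative and satisfies (1).

Cutting each region into its marked segment and the two remaining parts shows that $OPT_k\le2mG-G$. Hence a correct answer costs at most $2mG-3G/4$. On the other hand, a segmentation with $j$ segments, $h$ of them marked, costs at least $N-jm-h$. In both versions of the problem, a correct answer therefore has $h\ge G/2$. Thus $\mathbb E\,h\ge G/3$.

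Suppose that the algorithm makes at most $q$ evaluations. The candidates of a region overlap, so its answer contains at most one of them per region. We let it evaluate those too, for a total of at most $q+G$.

Fix the random bits of the algorithm and the marks outside one region. Until the mark of this region is hit, the order in which its candidates are evaluated is fixed. So the mark is among the first $m^2/10$ of them with probability at most $1/10$. At most $10(q+G)/m^2$ regions receive more evaluations than that. Therefore
$$\frac G3\le\mathbb E\,h\le\frac G{10}+\frac{10(q+G)}{m^2}.$$
This gives $q\ge Gm^2/75=N/(3000\varepsilon)$. $\Box$

### 6.2 Exact Least Squares Segmentation

The *$(\min,+)$-convolution conjecture* [CMWW19, KPS17] concerns two integer sequences $x,y$ of length $n$ with entries in $[-V,V]$. It states that for no $\tau>0$ can all the values $\min_{i+j=l}(x_i+y_j)$ be computed in $O(n^{2-\tau}\operatorname{polylog}V)$ time. By [CMWW19], it implies the same lower bound for the problem UpperBound: given $x,y,z$ of length $n$, decide whether $x_i+y_j\le z_{i+j}$ for all $i,j\ge0$ with $i+j<n$.

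We go through a variant of the maximum consecutive subsums problem, whose relation to convolution is known [CMWW19]. For integers $a_0,\dots,a_n$ and $b_0,\dots,b_m$ with $m\le n$, let
$$\Lambda(a,b)=\max\{a_i+\dots+a_{i+j}-b_j:\ 0\le j\le m,\ 0\le i\le n-j\}.$$

**Lemma 5.** *Computing $\Lambda(a,b)$ reduces in linear time to exact least squares segmentation of $N=3n+3m+22$ integers with $k=2m+4$. These integers are polynomially bounded in $n$ and the largest absolute value in $a,b$.*

*Proof.* We first construct a sequence $v^0$ that does not depend on $a$ and $b$. Its two parts are
$$0^7,\ (2,-1,-1)^n,\ 2,\ 0^7\qquad\text{and}\qquad 0^7,\ (2,-1,-1)^m,$$
where powers denote repetition. We add $H=4(n+1)$ to every entry of the second part, but keep referring to its entries by their unshifted values. Let $c^0$ be the least squares cost for $v^0$.

Three entries are called *anchors*: the first and last entries of the first part, and the first entry of the second part. A segment that meets both parts costs at least $H^2/2>6n+1$. The whole first part, as one segment, costs at least $6n+3$. Now consider a segmentation $S$ with $|S|\le k$ that has no segment of these two kinds. Each of its segments contains at most one anchor.

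Give price $3$ to each entry $2$, price $3/2$ to each entry $-1$, price $3$ to each anchor, and price $0$ to the other zeros. The total price is $6n+3k$. For a segment $I$, put $\rho(I)=c^0(I)+3-\mathrm{price}(I)$. Then
$$c^0(S)=6n+3(k-|S|)+\sum_{I\in S}\rho(I).\tag{9}$$

Let $D\in\{-2,\dots,2\}$ be the sum of the entries of $I$. The cost $c^0(I)$ is the sum of their squares minus $D^2/|I|$. This gives two cases.

- If $I$ has no anchor, then $\rho(I)=3+D/2-D^2/|I|$. This is zero for the segments $(2)$ and $(-1,-1)$, which we call *runs*. For all other segments it is at least $2/3$.
- If $I$ has one anchor, then $D\in\{0,1,2\}$ and $\rho(I)=D/2-D^2/|I|$. This is zero when $D=0$. Otherwise $|I|\ge8$ and $\rho(I)\ge3/8$.

Call $S$ *tight* if $|S|=k$ and $\rho$ vanishes on all its segments. By (9), a tight segmentation costs $6n$. Every other segmentation with at most $k$ segments costs at least $6n+3/8$.

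In a tight segmentation, all zeros belong to anchored segments of sum zero. Number the entries $2$ of the first part by $0,\dots,n$. Between its two anchored segments, this part has $2j+1$ runs, which contain the entries $2$ with numbers $i,\dots,i+j$ for some $i,j\ge0$. The second part has an anchored segment with $j'$ full periods, followed by $2(m-j')$ runs. The number of segments is $2m+4+2(j-j')$, so $j=j'$. Thus tight segmentations correspond exactly to the pairs $(i,j)$ in the definition of $\Lambda$.

Next we perturb the sequence. Define a vector $e$ as follows. At the entry $2$ with number $t$ in the first part, it equals $a_t$. At the $j$-th entry $2$ in the second part, for $1\le j\le m$, it equals $b_j-b_{j-1}$. Elsewhere it is zero. Put
$$E=1+\|e\|_1,\qquad \eta=\frac1{100(n+1)E^2},\qquad v=v^0+\eta e.$$

For $v$, the runs still cost zero. The anchored segments of a tight segmentation have unshifted mean zero in $v^0$. So the tight segmentation for $(i,j)$ costs
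$$6n+4\eta\Big(\sum_ta_t-b_0-(a_i+\dots+a_{i+j}-b_j)\Big)+\xi,\qquad 0\le\xi\le\eta^2E^2<\eta.$$
This is less than $6n+1/8$.

The square root of the cost of a fixed segmentation is the Euclidean distance to a subspace, so it is $1$-Lipschitz. Hence every other segmentation with at most $k$ segments costs at least
$$\big(\sqrt{6n+3/8}-\eta E\big)^2>6n+1/4.$$
The optimum for $v$ is therefore tight, and
$$\Big\lfloor\frac{OPT_k-6n}{4\eta}\Big\rfloor=\sum_ta_t-b_0-\Lambda(a,b).$$
Multiplying $v$ by $1/\eta$ makes its entries integers. $\Box$

**Theorem 4.** *Assume the $(\min,+)$-convolution conjecture, and fix $0<\kappa\le1$ and $0<\tau<1$. No algorithm solves exact least squares segmentation of $N$ integers from $[-U,U]$ with $k=\Theta(N^\kappa)$ in $O((Nk)^{1-\tau}\operatorname{polylog}U)$ time.*

*Proof.* Take an instance $x,y,z$ of UpperBound of length $n_0$ with entries in $[-V,V]$, where $V\ge1$. Put $\mu=\lceil n_0^\kappa\rceil$. We handle the indices of $y$ in groups $j_0,\dots,j_0+\mu-1$.

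For one group, put $y'_j=y_{j_0+j}$ for $0\le j<\mu$ and $z'_l=z_{j_0+l}$ for $0\le l<n_0$. Missing entries of $y'$ are set to $0$ and missing entries of $z'$ to $2V$. They create no violated inequality.

For $0\le i<n_0$, put
$$\Phi_{2i}=-x_i,\qquad \Phi_{2i+1}=9V-z'_i.$$
Let $n=2n_0-2$, $m=2\mu-2$ and $a_t=\Phi_{t+1}-\Phi_t$. Let $b_{2j}=-y'_j$, and let $b$ be zero at odd indices.

In the definition of $\Lambda(a,b)$, the pair $(2i,2j)$ has value
$$9V+x_i+y'_j-z'_{i+j}\ge5V.$$
All other pairs have value at most $3V$. So the group contains a violated inequality exactly when $\Lambda(a,b)>9V$.

By Lemma 5, UpperBound is solved by $O(n_0/\mu)$ segmentation instances with $N=\Theta(n_0)$ and $k=4\mu$. The assumed algorithm would solve all of them in $O(n_0^{2-\tau}\operatorname{polylog}(n_0V))$ time, contradicting the conjecture. $\Box$

## 7 Quantum Segmentation

Here we assume that $c(s,t)$ can be evaluated in superposition in unit time, and that classical memory can be read in superposition. The algorithm of Dürr and Høyer [DH96] finds the least of $K$ values with $O(\sqrt K)$ queries and success probability at least $1/2$. We use it for dynamic programming on an acyclic graph, as in [KS19]. This lets us search $\Gamma$ without constructing it.

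**Theorem 5.** *Let $\varepsilon\ge1/N$. There is a quantum algorithm with running time $\tilde O(N/\sqrt\varepsilon)$ that, with probability at least $2/3$, returns at most $k+1$ segments of total cost at most $(1+\varepsilon)OPT_k$.*

*Proof.* We implement the algorithm of Remark 1. The weights $w_i$ and the procedures of Lemmas 1 and 4 take $O(N\log N)$ classical time. It remains to perform the $O(\log N)$ shortest path computations of Lemma 3.

For a penalty $\lambda$, let $A(s)$ be the penalized distance from $s$ to $N$. Then $A(N)=0$ and
$$A(s)=\min\{w_i+\lambda+A(\nu_{uw_i}(s)):\ i\le L,\ \nu_{uw_i}(s)>s\}.$$
We compute these values for decreasing $s$ and store the minimizing edges. By monotonicity, binary search finds $\nu_{uw_i}(s)$ with $O(\log N)$ evaluations. So one run of minimum search takes $\tilde O(\sqrt L)$ time.

There are $O(N\log N)$ minima in total. Repeat each search $O(\log N)$ times and keep the best value. By the union bound, all minima are then correct with probability at least $2/3$. The total time is $\tilde O(N\sqrt L)=\tilde O(N/\sqrt\varepsilon)$. $\Box$

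For example, take $G=4m$ in Theorem 3, so that $\varepsilon=\Theta(N^{-1/2})$. The quantum running time is $\tilde O(N^{5/4})$, while every classical algorithm for the same task needs $\Omega(N^{3/2})$ evaluations.

## 8 Conclusion

For every nonnegative loss and every $k$, segmentation into $k$ segments has an approximation scheme with a near-linear number of cost evaluations and near-linear additional time. This gives near-linear time algorithms for multiway splits, segmented regression and proper learning of histograms. Under the $(\min,+)$-convolution conjecture, exact algorithms cannot achieve this, even for least squares.

The number of evaluations is tight up to a logarithmic factor. The total running time has a factor $\varepsilon^{-2}$, while our lower bound has $\varepsilon^{-1}$, and we leave this gap open.
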